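# The sample complexity of model-X knockoffs is a testing rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-X knockoffs control the false discovery rate (FDR) for every response and every importance statistic, provided that the distribution of the $p$ features is known. Barber, Candès and Samworth showed that a sufficiently accurate estimate can replace this knowledge, but their condition requires far more unlabeled observations $N$ than labeled observations $n$. We ask what is required by the best possible knockoff construction. For high-dimensional graphical models with unknown graph, we determine the smallest achievable worst-case FDR, up to constants in the exponent. It is governed by the rate at which dependence can be *detected*, which can be much faster than the rate at which it can be estimated.

For features with $K$ levels and a graph of fixed degree $s$, knockoffs that change a constant fraction of the data can be asymptotically valid if and only if $N\gg n\log p\,(\sqrt{K^{s+1}\log p}+\log p)$. The optimal construction estimates no distribution, and replaces the model size $K^{s+1}$ in the estimation-based requirement by essentially its square root. For Gaussian features, the known sufficient condition $N\gg ns\log^2p$ is necessary for every construction. Without unlabeled data the worst-case FDR tends to one, even when the graph is a matching. Finally, any valid construction for binary features solves the sparse noisy parity problem.

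## 1 Introduction

A modern study may record hundreds of thousands of features on each subject, with the aim of finding the few that carry information about an outcome $Y$. The model-X knockoff filter [2, 9] does this by manufacturing a synthetic control $\widetilde X_j$ for each feature $X_j$ and selecting the features that outperform their controls. Its appeal is a division of labor. The controls are built once, from the features alone. Afterwards any response may be studied with any statistic, and the FDR remains below the target level $q$.

Building the controls requires the distribution $P_X$ of the features, which in practice must be learned. Barber, Candès and Samworth [3] quantified the effect of learning it imperfectly. Roughly, if each conditional distribution of $X_j$ given $X_{-j}$ is estimated with error $\delta$, the FDR is at most $q\exp(C\delta\sqrt{n\log p})$. This is useful only if $\delta$ is smaller than the parametric rate $n^{-1/2}$. For Gaussian features whose precision matrix has $s$ nonzero entries per column, they obtain the sufficient condition $N\gg ns\log^2p$.

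It is not evident that such a large sample is needed. The converse in [3], like the one for randomization tests in [6], concerns a given incorrect estimate, and leaves room for better constructions. Indeed, Huang and Janson [13] obtain exact knockoffs with no unlabeled data by conditioning on sufficient statistics, when a sparse graph is *known* or when the features are Gaussian and $n>2p$. Approximate conditioning has been developed for related testing problems [4, 20], and flexible generators are often trained on the study sample itself [17]. Asymptotic guarantees with in-sample estimates are also available for particular statistics, under conditions on the response [11, 12]. None of these results determines the cost of the full knockoff guarantee when $p\gg n$ and the graph is unknown.

We determine this cost for two basic models, allowing the knockoffs to be an arbitrary randomized function of all $n+N$ feature vectors. The table gives the order that $N$ must exceed when the knockoffs are to differ from the features by a constant amount per observation. Here $s$ is the degree of the graph, and $p$ is polynomially larger than $ns$.

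| Features | Required by the estimation-based bound | Necessary and sufficient |
|---|---|---|
| Gaussian | $ns\log^2p$ | $ns\log^2p$ |
| $K$ levels, fixed $s$ | $n\log p\,(K^{s+1}+\log p)$ | $n\log p\,(\sqrt{K^{s+1}\log p}+\log p)$ |

Both lines have the same explanation. Dependence that can be located need not be estimated, because one can condition on it. Dependence that cannot be located cannot be reproduced by any construction. For a Gaussian edge, locating and estimating cost about the same. For richer interactions, locating is much cheaper.

There are two main technical steps. The first is an information inequality showing that the knockoff of a feature is nearly independent of any neighbor that is hidden among many irrelevant columns. It is in the spirit of Shamir's hide-and-seek bounds for memory-limited learning [18]; here the bottleneck is the length of the knockoff column. The second is a neighborhood estimator that makes no false inclusions and whose omissions are bounded at the testing rate. It needs no lower bound on edge strength, unlike guarantees for exact graph recovery [8].

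Square-root savings over estimation are familiar from distribution testing [10, 16] and sample amplification [1]. Earlier impossibility results for knockoffs concern the power of fixed-X knockoffs [15] and the cost of exact sampling from a known density [5].

## 2 Knockoffs when the feature distribution is unknown

We observe $n$ independent copies of $(X,Y)$, arranged as $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf Y\in\mathbb R^n$, together with $N\ge0$ further independent copies of $X$. Put
$$m=n+N.$$
Feature $j$ is null, written $j\in\mathcal H_0$, if $X_j$ and $Y$ are independent given $X_{-j}$.

### 2.1 The knockoff filter

Given a knockoff matrix $\widetilde{\mathbf X}$, a *statistic* is a function $W=w([\mathbf X,\widetilde{\mathbf X}],\mathbf Y)\in\mathbb R^p$ with the flip-sign property: exchanging the columns $\mathbf X_j$ and $\widetilde{\mathbf X}_j$ negates $W_j$ and leaves $W_{-j}$ unchanged. The knockoff+ filter selects $\{j:W_j\ge T\}$, where $T$ is the smallest positive $t\in\{|W_1|,\dots,|W_p|\}$ such that
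$$1+\#\{j:W_j\le-t\}\le q\cdot\#\{j:W_j\ge t\}.$$
It selects nothing if there is no such $t$. The FDR is the expected fraction of nulls among the selected features.

We use the following result, whose proof does not depend on how $\widetilde{\mathbf X}$ was generated.

**Proposition 1** ([3, Theorem 2]). *Suppose that random variables $E_j$ satisfy*
$$\mathbb P\{W_j>0,\ E_j\le\epsilon\mid |W_j|,W_{-j}\}\le e^\epsilon\,\mathbb P\{W_j<0\mid |W_j|,W_{-j}\}\tag{1}$$
*for all $j\in\mathcal H_0$ and $\epsilon\ge0$. Then $\mathrm{FDR}\le qe^\epsilon+\mathbb P\{\max_{j\in\mathcal H_0}E_j>\epsilon\}$ for all $\epsilon\ge0$.*

### 2.2 Samplers and their worst-case FDR

A *sampler* is any randomized map from the $m\times p$ matrix of observed features to an $n\times p$ matrix $\widetilde{\mathbf X}$ over the same alphabet. It need not fit a model, treat rows separately or be efficient. For a class $\mathcal P$ of feature distributions, its worst-case FDR is
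$$\overline{\mathrm{FDR}}=\sup_{P_X\in\mathcal P}\ \sup_{P_{Y\mid X}}\ \sup_W\ \mathrm{FDR}.$$
The two inner suprema express the promise made by exact knockoffs, and retained in [3], that any response and any statistic may be used.

The useless choice $\widetilde{\mathbf X}=\mathbf X$ has FDR zero, so we must record how far a sampler moves the data. Let $\operatorname{dist}$ be squared Euclidean distance for Gaussian features and Hamming distance for categorical features. All limits are taken as $p\to\infty$.

**Definition 1.** A sampler has *separation* $D\in\mathbb N$ over $\mathcal P$ if
$$\inf_{P_X\in\mathcal P}\ \min_j\ \mathbb P\{\operatorname{dist}(\mathbf X_j,\widetilde{\mathbf X}_j)\ge D\}\to1.$$

Separation plays the role of an effective sample size, since a feature can be told from its control only where the two differ. In both models below, an analyst who knew $P_X$ could attain $D\asymp n$.

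### 2.3 Swapping within strata

For discrete features we use a pairwise version of the permutation sampler of Huang and Janson [13], run on an estimated graph. The coloring and row-splitting devices are theirs.

1. **Screen.** From the unlabeled rows and half of the labeled rows, compute a set $\widehat S_j\subseteq[p]\setminus\{j\}$ for each $j$.
2. **Color.** Join $j$ and $k$ if $k\in\widehat S_j$ or $j\in\widehat S_k$. If some degree exceeds $s$, return $\widetilde{\mathbf X}=\mathbf X$. Otherwise color the graph properly with $s+1$ colors, and give each color its own block of $n_1$ labeled rows not used for screening.
3. **Swap.** For each $j$, group the rows in the block of its color by their values of $X_{\widehat S_j}$. Pair consecutive rows within each group, leaving at most one unpaired. Form $\widetilde{\mathbf X}_j$ from $\mathbf X_j$ by exchanging the two entries in each pair.

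The next lemma describes what happens when the estimated graph is wrong.

**Lemma 1.** *Let $P$ be any strictly positive distribution of discrete features. For any screening rule, set*
$$h_j(x_j,x_{-j})=\log\frac{P(x_j\mid x_{-j})}{P(x_j\mid x_{\widehat S_j})}.$$
*Then (1) holds, for every response and statistic, with*
$$E_j=\sum_{i=1}^n\big[h_j(\mathbf X_{ij},\mathbf X_{i,-j})-h_j(\widetilde{\mathbf X}_{ij},\mathbf X_{i,-j})\big].$$

This is the observed KL divergence of [3], with the estimated conditional replaced by the *true* conditional given the screened neighbors. There is no estimation error in it. Only omitted dependence contributes.

## 3 FDR control results

### 3.1 Two models and their detection radii

**Gaussian model.** Here $X\sim\mathcal N(0,\Theta^{-1})$, where $\Theta$ has eigenvalues in $[1/3,3]$ and at most $s\ge1$ nonzero off-diagonal entries per column. The degree $s$ may grow with $p$.

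**Categorical model.** Here $X\in[K]^p$ is Markov with respect to a graph of degree at most $s$, and
$$\lambda^{-1}\le K\,P(x_j\mid x_{-j})\le\lambda\qquad\text{for all }j,x.$$
Interactions of every order are allowed. The parameters $s\ge1$ and $\lambda\ge2$ are fixed, while $K\ge2$ may grow. We write $M=K^{s+1}$ for the size of one conditional probability table.

In both models the graph is unknown. Define
$$\delta^2=\begin{cases}s\log p/m&\text{(Gaussian)},\\[2pt](\sqrt{M\log p}+\log p)/m&\text{(categorical)},\end{cases}
\qquad\qquad \epsilon_*=\delta\sqrt{D\log p}.\tag{2}$$
These values of $\delta$ are detection radii at significance levels polynomially small in $p$. The first corresponds to $s$ separate correlation tests. The second corresponds to a chi-squared test with about $M$ degrees of freedom.

We fix $q,\gamma\in(0,1)$. Positive constants $c,C,c_0,C_0$ may depend on $\gamma$ and, in the categorical model, on $s$ and $\lambda$.

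### 3.2 FDR control guarantee

**Theorem 1.** *Suppose that $D\le c_0n$. Assume $D/\log p\to\infty$ in the Gaussian model, and $D\ge M\log p$ in the categorical model. Then there is a sampler with separation $D$ and*
$$\overline{\mathrm{FDR}}\le q\,e^{C\epsilon_*}+o(1).$$
*In the categorical model it is the sampler of Section 2.3, and it uses $O(mp^{s+1})$ arithmetic operations.*

The Gaussian case follows readily from [3]. The categorical case needs a screening rule that works below the estimation rate. Write $\partial j$ for the true neighborhood of $j$. For $S\subseteq[p]\setminus\{j\}$, put
$$F_S(x,X_S)=K\,\mathbb P\{X_j=x\mid X_S\},\qquad
\operatorname{err}_j(S)=\mathbb E\,\frac1K\sum_{x=1}^K\big(F_{\partial j}(x,X_{\partial j})-F_S(x,X_S)\big)^2.$$

**Lemma 2.** *In the categorical model, suppose that $m\ge C_0M\log p$. From any $m'\in[m/2,m]$ rows one can compute sets $\widehat S_j$, in $O(mp^{s+1})$ operations, such that with probability at least $1-C/p$,*
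$$\widehat S_j\subseteq\partial j\quad\text{and}\quad\operatorname{err}_j(\widehat S_j)\le C\delta^2\qquad\text{for all }j.$$

By comparison, estimating the table $F_{\partial j}$ incurs squared error of order $M/m$, even when $\partial j$ is given.

### 3.3 A lower bound for every sampler

Our main result is that no construction improves on Theorem 1 except through the constant in the exponent.

**Theorem 2.** *Suppose that $ns\le p^{1-\gamma}$. Assume $m\ge s\log p$ in the Gaussian model, and $M\log p\le D\le n$ in the categorical model. Then every sampler with separation $D$ satisfies*
$$\overline{\mathrm{FDR}}\ge\min\{1,\ q\,e^{c\epsilon_*}\}-o(1).$$

The converse in [3, Theorem 3] exhibits an inflation by a factor of at most two, for a given estimate and a procedure other than the knockoff filter. Theorem 2 concerns the filter itself, covers all samplers, and reaches FDR one.

The proof uses a noiseless linear response and a statistic tailored to $P_X$. With other responses, the same bound holds for one fixed statistic, or alternatively for samplers that may inspect $\mathbf Y$; see the end of Appendix A.1. The theorem does not assert that a familiar statistic such as the lasso fails. It says that below the threshold, a guarantee must restrict the statistic or the response.

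The key step holds for arbitrary distributions. In the following lemma, $H$ stands for a few known columns, $V_g$ for a hidden neighbor, and $\theta_g$ for the parameters linking them.

**Lemma 3.** *Given a random element $H$, let the pairs $Z_g=(\theta_g,V_g)$, $g\le G$, be independent, and let $V_g$ have conditional density $L_g$ with respect to a probability distribution $\nu$. Independently for each $g$, form a list of length $\ell$ by placing $V_g$ at a uniformly random position and filling the other positions with independent draws from $\nu$. Let $\Psi$ be a randomized function of $H$ and the lists that takes at most $e^b$ values.*

*Write $Z=(Z_1,\dots,Z_G)$. For every $B\ge1$, the law of $(H,\Psi,Z)$ is within total variation distance*
$$3\Big[\sum_g\mathbb P\{L_g(V_g)>B\}+Ge^{-(\ell-1)/(16B)}+\sqrt{2Bb/\ell}\Big]\tag{3}$$
*of the law that has the same marginals for $(H,\Psi)$ and $(H,Z)$ and makes $\Psi$ and $Z$ independent given $H$.*

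A neighbor with likelihood ratio at most $B$ is accompanied by about $\ell/B$ indistinguishable decoys. A knockoff column is too short to accommodate all of them.

### 3.4 The cost of computation

The search over neighborhoods in Theorem 1 also appears unavoidable. In the *sparse noisy parity problem* one receives independent examples $(z,y)$ with $z$ uniform on $\{\pm1\}^d$. Either $y$ is an independent fair sign, or $y$ is the product of $s$ unknown coordinates of $z$, flipped with probability $1/4$. The task is to tell which.

**Theorem 3.** *Consider the categorical model with $K=2$, now allowing $s$ to grow. Let $J=\lceil1/q\rceil$ and $d=\lfloor p/J\rfloor-1\ge s$. Suppose that a sampler has separation $D\to\infty$ and $\overline{\mathrm{FDR}}\le1-\eta$. Then there is a test for sparse noisy parity that uses $Jm$ examples, one call to the sampler and $O(mp)$ further operations. Its type I error is $o(1)$, and its power against every parity of size $s$ is at least $\eta-o(1)$.*

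The best known algorithms for this problem take time $d^{\Omega(s)}$ [19]. Its conjectured hardness is the standard evidence that learning such graphs takes time $p^{\Omega(s)}$ [14]. Theorem 3 transfers that evidence to knockoffs, although a sampler is never asked to output a graph.

## 4 Examples

Take $D=\lfloor c_0n\rfloor$ and $ns\le p^{1-\gamma}$. Call a sampler *valid* if $\overline{\mathrm{FDR}}\le q+o(1)$. Under the conditions of Theorems 1 and 2, a valid sampler with separation $D$ exists if and only if $\epsilon_*\to0$. If $\epsilon_*\to\infty$, every sampler with this separation has $\overline{\mathrm{FDR}}\to1$.

### 4.1 Gaussian features

Suppose that $n\gg\log p$. A valid sampler exists if and only if
$$N\gg ns\log^2p.$$
(If $m<s\log p$, apply Theorem 2 to the submodel of degree $\lfloor m/\log p\rfloor$.) Thus the condition in [3, Section 4.2] is necessary, including both logarithms. Some lower bound on $p$ is needed for this conclusion, because exact knockoffs exist once $m>2p$ [13].

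When $N=0$, the worst-case FDR tends to one already for $s=1$. Validity can then be recovered only by giving up separation: for $s\log p\le n$, it requires $D=o(n/(s\log^2p))$.

### 4.2 Categorical features

Suppose that $M\log p\le D$. A valid sampler exists if and only if
$$N\gg n\log p\,\big(\sqrt{M\log p}+\log p\big).$$
For binary features or genotypes, with fixed degree, this reads $N\gg n\log^2p$.

For large tables the gain over estimation is polynomial. If $M\asymp n/\log p$ and $\log p\le\sqrt n$, making the estimation error small enough for the bound of [3] takes $N\gg n^2$. Screening and swapping takes only $N\gg n^{3/2}\log p$, and no sampler takes less.

## 5 Discussion

In these models, the price of valid knockoffs is the price of finding all dependence among the features that is stronger than $(n\log p)^{-1/2}$. This explains the gap between a known graph, where unlabeled data can be unnecessary [13], and an unknown graph, where they must greatly outnumber the labeled data. It also shows that restrictions on the statistic or the response, as in [11, 12], cannot be removed by designing a better generator.

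Several questions remain. Our constants $c$ and $C$ do not match, and in the categorical model $C$ grows exponentially with $s$. We have not treated tables larger than $D/\log p$, or continuous nonparametric features. Lemma 3 applies in those settings, but a matching sampler would have to cope with strata containing very few observations.

## Appendix A: Proofs of main results

### A.1 Proof of Theorem 2

We draw the feature distribution, the response law and the statistic at random, and bound the average FDR from below. The supremum is at least this average. Throughout, $p$ is sufficiently large.

Set $J=\lceil p^{\gamma/8}\rceil$ and $B=p^{\gamma/2}$, and fix a set $A$ of $J$ *target* features. Call a target *separated* if $\operatorname{dist}(\mathbf X_j,\widetilde{\mathbf X}_j)\ge D$. By Definition 1 and Markov's inequality, with probability tending to one at least $J/2$ targets are separated, and at least $p/2$ other features differ from their knockoffs.

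**Step 1: the response.** Let $Y=\sum_{k\notin A}c_kX_k$, where the coefficients are independent standard normals, known to the statistic and independent of everything else. Almost surely the nulls are exactly the targets.

Choose one column from each pair $\{\mathbf X_k,\widetilde{\mathbf X}_k\}$, $k\notin A$. There are finitely many choices, and the coefficients are independent of $(\mathbf X,\widetilde{\mathbf X})$. So almost surely the only resulting matrix that fits $\mathbf Y$ exactly is $\mathbf X_{-A}$. The statistic can therefore recover $\mathbf X_{-A}$ by a rule that is invariant under all swaps. We set $W=0$ if this rule does not return a unique matrix.

**Step 2: hidden neighbors.** We reserve $G$ disjoint lists of $\ell=\lfloor p/(2G)\rfloor$ non-target features, with $G\le Js$ specified below. One uniformly chosen feature in each list is a *leaf*. All features other than leaves are independent, and are standard normal or uniform on $[K]$ according to the model. Let $\nu$ be the law of $m$ draws of such a feature.

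*Gaussian model.* Give each target $s$ lists, so that $G=Js$. Each leaf of target $j$ equals $aX_j$ plus independent standard normal noise, where
$$a=\frac{\gamma}{10}\sqrt{\frac{\log p}{m}},\qquad \beta=a\sqrt s=\frac{\gamma\delta}{10}\le\frac1{10}.$$
The graph is a union of stars of degree $s$. The eigenvalues of the precision matrix are $1$ and those of $\left(\begin{smallmatrix}1+\beta^2&-\beta\\-\beta&1\end{smallmatrix}\right)$, so this law belongs to the model.

Let $H$ consist of the target columns $H_j\in\mathbb R^m$. No parameters $\theta_g$ are needed. Given $H$, the variable $\log L_g(V_g)$ for a leaf of $j$ is $\mathcal N(\sigma^2/2,\sigma^2)$, with $\sigma^2=a^2\|H_j\|^2$. Except with probability $e^{-0.8m}$ we have $\|H_j\|^2\le4m$, and hence $\sigma^2\le\gamma^2\log p/25$. The Gaussian tail bound and $m\ge s\log p$ give
$$\sum_g\mathbb P\{L_g(V_g)>B\}\le Js\,(p^{-2}+p^{-0.8s})\to0.$$

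*Categorical model.* Give each target one list, so that $G=J$, and also $s-1$ *context* features of its own outside the lists. Write $h\in[K]^s$ for the values of a target and its context. We use Paninski's perturbation [16]. Independently for each target, draw fair signs $\theta_{h,r}$ for $h\in[K]^s$ and $r\le\lfloor K/2\rfloor$. Set
$$\phi(h,v)=(-1)^v\theta_{h,\lceil v/2\rceil},$$
with $\phi(h,K)=0$ if $K$ is odd. Given $h$, the leaf equals $v$ with probability $(1+a\phi(h,v))/K$, where $a^2=\gamma\delta^2/16$. Since $m\ge M\log p$, we have $a\le1/4$. The graph is a union of cliques of size $s+1$, and each conditional probability lies in $[3/(5K),5/(3K)]$. So this law belongs to the model.

Let $H$ consist of the target and context columns. With $\theta'$ an independent copy of $\theta$,
$$\mathbb E L_g(V_g)=\mathbb E\int L_g^2\,d\nu
=\mathbb E\Big(1+\frac{2a^2}{M}\sum_{h,r}\theta_{h,r}\theta'_{h,r}\Big)^m
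\le\exp\Big(\min\Big\{ma^2,\frac{m^2a^4}{M}\Big\}\Big)\le p^{\gamma/8}.$$
The first inequality uses that the sum has at most $M/2$ terms, each a fair sign. For the second, use the first entry of the minimum when $M\le\log p$ and the other entry otherwise. Markov's inequality gives $\sum_g\mathbb P\{L_g(V_g)>B\}\le Jp^{\gamma/8}/B\to0$.

*Decoupling.* In each model we will use a function $\Psi$ of $H$ and the sampler's output with $b\le nJ\log p$. As $ns\le p^{1-\gamma}$,
$$\ell/B\ge cp^{3\gamma/8},\qquad Bb/\ell\le Cp^{-\gamma/4}\log p.$$
Thus (3) tends to zero. Up to $o(1)$, we may compute probabilities for $(H,\Psi,Z)$ under the *decoupled law*, in which $\Psi$ and $Z$ are independent given $H$.

**Step 3: statistics for the targets.** For $j\in A$ we construct flip-sign statistics $W_j\in\{0,\pm1\}$, and functions $W'_j\in\{0,\pm1\}$ of $(H,\Psi,Z)$ with $W'_j\le W_j$. Both vanish for targets that are not separated. Under the decoupled law, given $(H,\Psi)$, the $W'_j$ will be independent, and every separated target will satisfy
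$$\mathbb P\{W'_j=1\}\ge J^{-0.6},\qquad \mathbb P\{W'_j=1\}\ge e^{c\epsilon_*}\,\mathbb P\{W'_j=-1\}.\tag{4}$$

*Gaussian model.* Let $\Delta_j=\mathbf X_j-\widetilde{\mathbf X}_j$. For a separated target define $k_j\in\mathbb Z^n$ by
$$k_{ij}=\operatorname{sign}(\Delta_{ij})\big\lceil\sqrt n\,|\Delta_{ij}|/\|\Delta_j\|\big\rceil,$$
and otherwise set $k_j=0$. Then $\|k_j\|\le2\sqrt n$ and $\|k_j\|_1\le2n$, so $k_j$ has at most $2^n\binom{3n}{n}\le16^n$ possible values. Take $\Psi=(k_j)_{j\in A}$.

For a separated target, $u_j=k_j/\|k_j\|$ satisfies $\langle u_j,\Delta_j\rangle\ge\|\Delta_j\|/2\ge\sqrt D/2$. Let $\omega_j$ be $s^{-1/2}$ times the sum of its leaf columns in $\mathbf X$, which is available by Step 1. Then $\omega_j=\beta\mathbf X_j+\xi_j$, where the $\xi_j$ are independent $\mathcal N(0,I_n)$ vectors. Put
$$T_j=\Big\langle u_j,\ \omega_j-\frac\beta2(\mathbf X_j+\widetilde{\mathbf X}_j)\Big\rangle
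=\langle u_j,\xi_j\rangle+\frac\beta2\langle u_j,\Delta_j\rangle\ \ge\ \langle u_j,\xi_j\rangle+\mu,$$
where $\mu=\beta\sqrt D/4$. Swapping feature $j$ negates $T_j$, and other swaps leave it unchanged.

With $t=\sqrt{\log J}$, set $W_j=\operatorname{sign}(T_j)\mathbf 1\{|T_j|\ge t\}$. Define $W'_j$ in the same way from $\langle u_j,\xi_j\rangle+\mu$. Under the decoupled law these last variables are independent $\mathcal N(\mu,1)$ given $(H,\Psi)$. The first part of (4) is the Gaussian tail lower bound. The second holds because the ratio of the densities at $y$ and $-y$ is $e^{2\mu y}\ge e^{2\mu t}$ for $y\ge t$, and $2\mu t\ge c\epsilon_*$.

*Categorical model.* Take $\Psi=\widetilde{\mathbf X}_A$, noting that $K\le p$. For target $j$, let $w_i$ and $v_i$ be the context and leaf values in row $i$. Call this row *informative* if
$$\phi((\mathbf X_{ij},w_i),v_i)=-\phi((\widetilde{\mathbf X}_{ij},w_i),v_i)\ne0.$$
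This property is invariant under swaps. If $j$ is separated and has at least $D_1=\lceil D/6\rceil$ informative rows, let $T_j$ be the sum of $\phi((\mathbf X_{ij},w_i),v_i)$ over the first $D_1$ of them. Otherwise let $T_j=0$. Set
$$W_j=W'_j=\operatorname{sign}(T_j)\mathbf 1\{|T_j|\ge t\},\qquad t=c_1\sqrt{D\log p}.$$

Work under the decoupled law, given $(H,\Psi)$. Different targets are then independent. Each row with $\mathbf X_{ij}\ne\widetilde{\mathbf X}_{ij}$ is informative with probability at least $\frac23\cdot\frac12$. Among $D$ such rows, the informative count is at most $D$ and has mean at least $D/3$. It therefore reaches $D_1$ with probability at least $1/5$.

Condition further on $\theta$ and on all $\lceil v_i/2\rceil$, which determines the informative rows. When there are enough of them, $T_j$ is a sum of $D_1$ independent signs with mean $a$. For $y\ge t$,
$$\mathbb P\{T_j=y\}=\Big(\frac{1+a}{1-a}\Big)^y\,\mathbb P\{T_j=-y\}\ge e^{2at}\,\mathbb P\{T_j=-y\},$$
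and $2at\ge c\epsilon_*$. Moreover, $T_j$ stochastically dominates a sum of fair signs. The standard binomial lower bound gives $\mathbb P\{T_j\ge t\}\ge c\exp(-Ct^2/D_1)$ for $t\le cD_1$. Since $D\ge\log p$, a small enough constant $c_1$ makes this applicable and makes the bound at least $cJ^{-1/2}$. This proves (4).

**Step 4: from biased signs to false discoveries.** Put
$$\rho=\min\{e^{c\epsilon_*},1/q\},\qquad \rho'=\rho\,(1-1/\log p).$$
Let $\mu_\pm$ be the conditional expected numbers of targets with $W'_j=\pm1$ under the decoupled law. By (4), $\mu_+\ge\rho\mu_-$, and $\mu_+\ge J^{1/3}$ with probability tending to one. By Chebyshev's inequality, both counts are within $\mu_+^{2/3}$ of their means with probability tending to one. Since $W_j\ge W'_j$, it follows under the true law that $R_\pm=\#\{j\in A:W_j=\pm1\}$ satisfy
$$R_+\ge J^{1/3}/2,\qquad R_+\ge\rho'(1+R_-)\tag{5}$$
with probability tending to one.

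We now add just enough true discoveries for the filter to make a selection. Define the swap-invariant quantities
$$v=\frac{\rho'(R_++R_-+1)}{1+\rho'},\qquad R_0=\Big\lceil\frac{v}{q\rho'}-v\Big\rceil.$$
Here $0\le R_0\le(J+1)/q+1<p/2$. Take the first $R_0$ non-target features that differ from their knockoffs, or all of them if there are fewer. Give each the statistic $+1$ if the column recovered in Step 1 occupies the original position, and $-1$ if it occupies the knockoff position. Set all remaining statistics to zero. The full vector $W$ has the flip-sign property.

With probability tending to one, exactly $R_0$ non-targets have $W_k=1$, none has $W_k=-1$, and (5) holds. Now (5) implies $R_+\ge v$ and $1+R_-\le v/\rho'$, so $1+R_-\le q(R_++R_0)$. The filter thus selects every feature with $W_j=1$. Its false discovery proportion is
$$\frac{R_+}{R_++R_0}\ge\frac{v}{v/(q\rho')+1}=q\rho-o(1),$$
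because $v\to\infty$. This proves the theorem. ∎

**Other responses.** The proof used $Y$ only to make the targets the nulls and to recover $\mathbf X_{-A}$. If $Y$ is a fixed injective Borel function of $X_{-A}$, then $\mathbf Y$ is a function of the feature matrix, and the proof covers samplers that inspect it. Alternatively, for samplers that do not see $\mathbf Y$, let $Y$ encode $X_{-A}$ together with the leaf positions and the signs $\theta$. Then $W$ is a single function that depends on neither $P_X$ nor the sampler.

### A.2 Proof of Theorem 1

The FDR bound is trivial when $qe^{C\epsilon_*}\ge1$. In proving that bound we may therefore assume that $\epsilon_*$ is bounded.

**Categorical model.** Use the sampler of Section 2.3, with the screening rule of Lemma 2 and $n_1=\lceil8\lambda D\rceil$. For small $c_0$, the blocks fit into half of the labeled rows and Lemma 2 applies. Condition on screening rows for which its conclusion holds. The estimated graph is then a subgraph of the true graph, so it has degree at most $s$.

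Each feature has at least $(n_1-K^s)/2\ge2\lambda D$ pairs. Given $\mathbf X_{-j}$, the pairs independently have unequal entries, each with probability at least $(K-1)/(\lambda K)\ge1/(2\lambda)$. By Chernoff's bound, at least $D/2$ pairs do so with probability at least $1-e^{-D/8}$. This gives separation $D$.

Fix $j$, and write $S=\widehat S_j$ and $h=h_j=\log(F_{\partial j}/F_S)$. Let $Q$ be the law with the true marginal for $X_{-j}$ and with conditional $P(x_j\mid x_S)$, so that $dP/dQ=e^h$. Both $F_{\partial j}$ and $F_S$ lie in $[1/\lambda,\lambda]$, which gives $|h|\le\lambda|F_{\partial j}-F_S|$. Also, $h$ depends only on $(x_j,x_{\partial j})$, and every such cell has weight at least $\lambda^{-s}/M$ in $\operatorname{err}_j$; see (7) below. Lemma 2 therefore yields
$$\mathbb E_Qh^2\le C\delta^2,\qquad \|h\|_\infty\le C\sqrt M\,\delta.$$
Since $h$ is bounded and $\mathbb E_Qe^h=1$, we also have $|\mathbb E_Qh|\le C\delta^2$.

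Set $u=(\log p)/\epsilon_*\ge1$. Then $u\|h\|_\infty\le C\sqrt{M\log p/D}\le C$, and a Taylor expansion gives
$$\mathbb E_Qe^{vh}\le\exp(Cu^2\delta^2)\qquad\text{for }|v|\le4u.\tag{6}$$
Write $E_j=U-\widetilde U$, where $U$ and $\widetilde U$ are the sums of $h$ over the block of $j$ before and after swapping. When the rows are drawn from $Q$, swapping preserves their joint law, so $U$ and $\widetilde U$ have the same distribution. By a change of measure, Cauchy–Schwarz and (6),
$$\mathbb E_Pe^{uE_j}=\mathbb E_Qe^{(u+1)U-u\widetilde U}
\le\big(\mathbb E_Qe^{2(u+1)U}\ \mathbb E_Qe^{-2uU}\big)^{1/2}\le\exp(Cn_1u^2\delta^2)\le p^{C}.$$
Hence $\mathbb P\{E_j>(C+2)\epsilon_*\}\le p^{-2}$. A union bound, Lemma 1 and Proposition 1 complete this case.

**Gaussian model.** Reserve $n_1=6D\le n/2$ labeled rows, and let $\widehat\Sigma$ be the second-moment matrix of all other rows. Let $\widetilde\Theta$ minimize $\|\widehat\Sigma\widetilde\Theta-I\|_{\max}$ over the model. (We make no claim of computational efficiency here.) On the reserved rows use the Gaussian knockoffs of [9],
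$$\widetilde X\mid X\sim\mathcal N\big((I-\tfrac13\widetilde\Theta)X,\ \tfrac23I-\tfrac19\widetilde\Theta\big),$$
and leave the other rows unchanged. Each conditional variance is at least $1/3$, so $\|\mathbf X_j-\widetilde{\mathbf X}_j\|^2$ stochastically dominates $\chi^2_{6D}/3$. This gives separation $D$.

Boundedness of $\epsilon_*$ implies $s\log p=o(m)$. Standard Gaussian concentration then shows that, with probability tending to one uniformly over the model,
$$\|\widehat\Sigma\Theta-I\|_{\max}\le C\sqrt{\log p/m},\qquad v^\top\widehat\Sigma v\ge\|v\|^2/6\quad\text{for all $(2s+2)$-sparse }v.$$
For $v=\widetilde\Theta_j-\Theta_j$ this gives $\|v\|^2/6\le\|v\|_1\|\widehat\Sigma v\|_\infty\le C\delta\|v\|$. Consequently,
$$\delta_\Theta:=\max_j\Theta_{jj}^{-1/2}\|\Theta^{-1/2}(\widetilde\Theta_j-\Theta_j)\|\le C\delta.$$
Condition on all rows that were not reserved, including their responses. Lemmas 2, 4 and 5 of [3] provide variables satisfying (1) with $\max_jE_j\le C\delta_\Theta\sqrt{n_1\log p}$ with probability $1-O(1/p)$, provided that $\log p=o(n_1)$ and this bound is $O(1)$. Both conditions hold, and Proposition 1 finishes the proof. ∎

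### A.3 Proof of Theorem 3

Code the features as $\pm1$. Multiply each label by an independent secret sign $\zeta$ with $\mathbb P\{\zeta=-1\}=1/4$. Arrange the examples into $J$ blocks, each with $m$ rows and $d+1$ columns, and fill any remaining columns with fair signs. Call the label columns the targets, and run the sampler.

For each separated target $j$, let $I_j$ be the first $D$ rows in which it differs from its knockoff. Declare that a parity is present if
$$\sum_{i\in I_j}\zeta_{ij}\le0.45D\qquad\text{for some separated target }j.$$

If the original labels are fair signs, the secret signs are independent of the sampler's input and output. They have mean $1/2$, so Hoeffding's inequality bounds the type I error by $Je^{-D/800}$.

Now suppose that the labels come from a parity $\chi$. Each block has density $1+x_j\chi(z)/4$ relative to the uniform law, so the feature distribution belongs to the model. Let $e_{ij}$ be the product of $\mathbf X_{ij}$ and the parity of its block in row $i$, and put $T_j=\sum_{i\in I_j}e_{ij}$.

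Use the response from Step 1 of Appendix A.1. Set $W_j=\operatorname{sign}(T_j)$ for separated targets, and set all other statistics to zero. This vector has the flip-sign property. If every target has $W_j=1$, the filter selects $J$ nulls and nothing else. That event therefore has probability at most $1-\eta$. So with probability at least $\eta-o(1)$, some separated target has $T_j\le0$.

Given the sampler's input and output, the secret signs are independent, and Bayes' rule gives them conditional means $0.4(1+e_{ij})$. If $T_j\le0$, their sum over $I_j$ has conditional mean at most $0.4D$. By Hoeffding's inequality, it is at most $0.45D$ with probability at least $1-e^{-D/800}$. ∎

## Appendix B: Additional proofs

### B.1 Proof of Lemma 1

Fix a null $j$. Condition on the screening rows, on $\mathbf X_{-j}$ and $\mathbf Y$, and on the entries of $\mathbf X_j$ outside its block. The pairing for $j$ is then fixed, so $\mathbf X_j\mapsto\widetilde{\mathbf X}_j$ is an involution.

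The matrix $\widetilde{\mathbf X}_{-j}$ is fixed as well. A feature of the same color as $j$ does not use column $j$ for its pairing, and a feature of another color uses another block.

Condition further on the unordered pair $\{\mathbf X_j,\widetilde{\mathbf X}_j\}$. This determines $|W_j|$ and $W_{-j}$. If $W_j\ne0$, let $x^+$ and $x^-$ be the two possible values of $\mathbf X_j$, labeled by the sign of $W_j$ that they produce. Since $j$ is null, their conditional odds are
$$\prod_i\frac{P(x_i^+\mid\mathbf X_{i,-j})}{P(x_i^-\mid\mathbf X_{i,-j})}
=\exp\sum_i\big[h_j(x_i^+,\mathbf X_{i,-j})-h_j(x_i^-,\mathbf X_{i,-j})\big].$$
The equality holds because paired rows agree on $\widehat S_j$, so the factors $P(\cdot\mid x_{\widehat S_j})$ cancel. The exponent is the value of $E_j$ when $W_j>0$. Thus (1) holds under this finer conditioning, and averaging proves the lemma. ∎

### B.2 Proof of Lemma 2

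A conditional probability given some of the features is an average of full conditionals. By the chain rule, for every set $T$,
$$\lambda^{-|T|}\le K^{|T|}\,\mathbb P\{X_T=z\}\le\lambda^{|T|}.\tag{7}$$
Fix $j$ and drop it from $\operatorname{err}_j$. All sets below exclude $j$ and have size at most $s$. Put $\eta=(16s\lambda^{4s})^{-1}$.

**Intersections.** Since $F_T=\mathbb E[F_{\partial j}\mid X_T]$, the quantity $\operatorname{err}(T)$ is the squared distance from $F_{\partial j}$ to the functions of $(x,X_T)$. By (7), it is within a factor $\lambda^{2s}$ of the same squared distance under the uniform law.

Under the uniform law, take the orthogonal ANOVA decomposition of $F_{\partial j}$ in the conditioning variables. The squared distance is the sum of the squared norms of the components whose index sets are not contained in $T$. An index set that is not contained in an intersection fails to be contained in one of its members. Hence
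$$\operatorname{err}(T_1\cap\dots\cap T_r)\le\lambda^{4s}\sum_{k=1}^r\operatorname{err}(T_k).\tag{8}$$

**Estimating gains.** For $S\subseteq T$, define $\Gamma(S,T)=\operatorname{err}(S)-\operatorname{err}(T)$. By Pythagoras, this is the squared distance from $F_T$ to the functions of $(x,X_S)$. We construct estimates such that, with probability at least $1-C/p$,
$$|\widehat\Gamma(S,T)-\Gamma(S,T)|\le\eta\,\Gamma(S,T)+C_1\delta^2\qquad\text{for all }j,S,T.\tag{9}$$
There are at most $2^sp^{s+1}$ triples. So it suffices to obtain failure probability $Ce^{-t}$ for each, where $t=(s+2)\log p$.

Let $m_z$ be the number of rows with $X_T=z$, and put $\widehat\pi_z=m_z/m'$. If $C_0$ is large, (7) and Chernoff's bound show that, except with probability $e^{-t}$, all $m_z\ge2$ and all $\widehat\pi_z$ have relative error at most $\eta/2$. Condition on values of the columns in $T$ for which this holds. (If some $m_z<2$, set $\widehat\Gamma=0$.)

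Use the inner product
$$\langle f,g\rangle=\sum_z\widehat\pi_z\,\frac1K\sum_xf(x,z)g(x,z),$$
and let $\Pi$ be the projection onto the orthogonal complement of the functions of $(x,z_S)$. Comparing the weights gives
$$\big|\,\|\Pi F_T\|^2-\Gamma(S,T)\,\big|\le\tfrac\eta2\,\Gamma(S,T).\tag{10}$$

In each stratum $z$ take two disjoint sets of $\lfloor m_z/2\rfloor$ rows. Multiplying their empirical frequencies of $X_j$ by $K$ gives independent unbiased estimates $F_T+\xi_1$ and $F_T+\xi_2$. Define
$$\widehat\Gamma(S,T)=\big\langle\Pi(F_T+\xi_1),\ \Pi(F_T+\xi_2)\big\rangle.$$

For fixed $f$, the variable $\langle f,\xi_1\rangle$ is a sum of independent centered values $f(\mathbf X_{ij},z_i)$, with weights at most $3/m'$. Its variance is at most $C\|f\|^2/m$. Each summand is bounded by $C\|f\|_\infty/m\le C\sqrt M\|f\|/m$. As $Mt\le Cm$, Bernstein's inequality gives
$$|\langle f,\xi_1\rangle|\le C\|f\|\sqrt{t/m}\tag{11}$$
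with probability at least $1-2e^{-t}$. The same holds for $\xi_2$.

Summing the variance bound over an orthonormal basis gives $\mathbb E\|\xi_1\|^2\le CM/m$. We now use Talagrand's inequality [7] in the following form. If $\xi$ is a sum of independent centered vectors of norm at most $R$, and $\operatorname{Var}\langle f,\xi\rangle\le\sigma^2$ for all unit $f$, then $\|\xi\|\le2\mathbb E\|\xi\|+C(\sigma\sqrt t+Rt)$ with probability at least $1-e^{-t}$. With $R=C\sqrt M/m$ and $\sigma^2=C/m$, this gives
$$\|\xi_1\|\le C\sqrt{(M+t)/m}.$$

Expand $\widehat\Gamma$. Apply (11) to the two linear terms, and conditionally on $\xi_1$ to the term $\langle\Pi\xi_1,\xi_2\rangle$. We obtain
$$\big|\widehat\Gamma-\|\Pi F_T\|^2\big|\le C\sqrt{\frac tm}\Big(\|\Pi F_T\|+\sqrt{\frac{M+t}m}\Big)\le\frac\eta4\|\Pi F_T\|^2+C_1\delta^2.$$
Together with (10), this proves (9). Each estimate takes $O(m)$ operations.

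**The screening rule.** Start from $S=\varnothing$, and make at most $s$ updates of the following kind. Compute $\widehat\Gamma_*=\max_{T\supseteq S}\widehat\Gamma(S,T)$. If $\widehat\Gamma_*\le3C_1\delta^2/\eta$, stop. Otherwise retain all $T\supseteq S$ with $\widehat\Gamma(S,T)\ge(1-4\eta)\widehat\Gamma_*$, and replace $S$ by their intersection. The final set is $\widehat S_j$.

Assume (9), and suppose inductively that $S\subseteq\partial j$. Write
$$e=\operatorname{err}(S)=\Gamma(S,\partial j)=\max_T\Gamma(S,T).$$
If the rule stops, then (9) with $T=\partial j$ gives $e\le C\delta^2$.

If it does not stop, then (9) gives $e\ge C_1\delta^2/\eta$, so $|\widehat\Gamma(S,T)-\Gamma(S,T)|\le2\eta e$ for all $T$. Since $1-2\eta\ge(1-4\eta)(1+2\eta)$, the set $\partial j$ is retained. The new set $S'$ is therefore contained in $\partial j$. Every retained $T$ satisfies
$$\Gamma(S,T)\ge(1-4\eta)(1-2\eta)e-2\eta e\ge(1-8\eta)e,$$
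and so $\operatorname{err}(T)\le8\eta e$.

Finally, $S'$ is the intersection of $\partial j$ with at most $s$ retained sets, one for each element removed. By (8), $\operatorname{err}(S')\le8s\lambda^{4s}\eta e=e/2$. Thus $S'$ strictly contains $S$. Either the rule stops, or it reaches $\partial j$ within $s$ updates. The conclusion holds in both cases. ∎

### B.3 Proof of Lemma 3

We prove the bound conditionally on $H$ and then average. Let $\varepsilon_g=\mathbb P\{L_g(V_g)>B\mid H\}$. We may assume $\sum_g\varepsilon_g\le1/2$, since otherwise the conditional bound exceeds one.

Attach to every unplanted entry $v$ of list $g$ a dummy parameter, drawn from the conditional law of $\theta_g$ given $V_g=v$. Then mark the entries independently:

- an unplanted entry $v$ with probability $\min\{1,L_g(v)/B\}$;
- the planted entry $v$ with probability $\min\{1,B/L_g(v)\}$.

Conditionally on being marked, both kinds of entry have density proportional to $\min\{L_g,B\}$. So they have the same law $\nu_g^*$, parameter included.

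The planted entry is unmarked with probability at most $\varepsilon_g$. Each other entry is marked with probability at least $(1-\varepsilon_g)/B\ge1/(2B)$. Let $\mathcal E$ be the event that all planted entries are marked and that every list has at least $r=\lceil\ell/(4B)\rceil$ marked entries. Chernoff's bound gives
$$\mathbb P(\mathcal E^c)\le\sum_g\varepsilon_g+Ge^{-(\ell-1)/(16B)}.$$

Condition on $\mathcal E$ and on the sets of marked positions. The marked entries are now independent, with laws $\nu_g^*$. Each planted position is uniform over its marked set, independently across lists and independently of all entries and of $\Psi$.

In each list, choose $r-1$ further distinct marked positions in random order. Let $Z^{(1)}=Z$, and let $Z^{(2)},\dots,Z^{(r)}$ collect the entries at the successive chosen positions. These $r$ tuples are independent, each with law $\bigotimes_g\nu_g^*$. By symmetry, the pairs $(\Psi,Z^{(k)})$ all have the same law. Mutual information is superadditive over independent variables, so
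$$r\,I(\Psi;Z)=\sum_{k=1}^rI(\Psi;Z^{(k)})\le I(\Psi;Z^{(1)},\dots,Z^{(r)})\le b.$$

By Pinsker's inequality, the conditional law of $(\Psi,Z)$ is within $\sqrt{b/(2r)}\le\sqrt{2Bb/\ell}$ of a product law with second factor $\bigotimes_g\nu_g^*$. That factor does not depend on the marked sets, so the average of these product laws is again a product law. Given $H$, the law of $(\Psi,Z)$ is therefore within $\mathbb P(\mathcal E^c)+\sqrt{2Bb/\ell}$ of a product law.

A law within total variation distance $d$ of some product law is within $3d$ of the product of its own marginals. Averaging over $H$ proves (3). ∎
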